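# Imbalance Traps: A Lower Bound on the Time to Neural Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** With imbalanced classes, the max-margin solution of the unconstrained-features model has the Simplex-Encoded-Labels Interpolation (SELI) geometry, and gradient methods have been conjectured to approach it. We show that, for gradient flow, this conjecture cannot hold with a polynomial rate. For every number of classes $k\ge4$, we give imbalanced datasets on which the flow fits all labels with a different, explicit geometry of rank $k-2$: a *bipyramid*, in which the two rarest classes are antipodal. From an initialization of small scale $\sigma$, the flow stays there for time $\exp(\sigma^{-c})$, and this form of the bound is tight. For $k=4$, this happens from almost every initial direction. With fixed class proportions and $n$ examples, convergence to SELI takes time at least $\exp(n^c)$ from an isotropic initialization of *any* scale. For balanced data, time $O(\log n/\sqrt n)$ suffices.

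## 1 Introduction

*How long must a classifier be trained before its geometry resembles the max-margin solution? What does it look like until then?*

Neural collapse [1] describes the embeddings and classifiers of networks trained past zero error. For balanced classes, they form a simplex equiangular tight frame (ETF). Thrampoulidis, Kini, Vakilian and Behnia [2] found the imbalanced counterpart, SELI, by solving the max-margin problem of the unconstrained-features model (UFM) [3, 4]. Their conjecture (C1) states that gradient descent on the UFM approaches SELI. They also observed that imbalance slows convergence and asked about rates.

**Contributions.** Take four classes of sizes $3N,3N,2N,N$. SELI places the classifiers at the vertices of a tetrahedron and makes all margins equal. We prove that, for large $N$, gradient flow on a wide UFM with the usual $\mathcal N(0,1/d)$ initialization instead learns a *planar kite* with unequal margins. It keeps this shape until time $\exp(N^c)$. The same holds for any $k\ge4$ and for class proportions arbitrarily close to uniform. The table summarizes our results.

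| Class sizes | Initialization | Time to converge to SELI |
|---|---|---|
| Balanced | isotropic, suitable scale | $O(\log n/\sqrt n)$ (Thm. 3) |
| Strict head–tail | isotropic, **every** scale | $\ge\exp(n^c)$ (Thm. 3) |
| Strict head–tail, $k=4$ | Gaussian, scale $\sigma\to0$ | $\ge\exp(\sigma^{-c})$ almost surely (Thm. 1) |
| STEP, one minority | Gaussian, scale $\sigma\to0$ | $\ge\exp(\sigma^{-c})$ with positive probability (Thm. 2) |

**Why does imbalance matter?** Imbalance makes the modes of the label matrix grow at different speeds, and the faster modes can suffice to separate the data. The cross-entropy gradient then decays so quickly that its integral up to time $t$ grows only like $\log\log t$. A mode that has not yet grown is therefore almost frozen.

### 1.1 Related works

Once the loss is small, gradient flow approaches KKT points of the max-margin problem [5, 6]. For binary linear networks, the limit is globally optimal [7].

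The closest work is by Garrod, Keating and Thrampoulidis [8]. For balanced data and Hadamard spectral initialization, they prove convergence to the ETF. They also note that unfavorable initial singular values cause long plateaus near low-rank saddles, and they argue that small random initialization of a wide model steers away from these. We show that under imbalance such initializations lead *into* a saddle. The same authors show that depth creates stable low-rank solutions [9]; our model is the shallow one. Zhao and Thrampoulidis [10] show that the imbalanced UFM with square loss learns modes one after another, but there every mode is learned in time $O(\log(1/\sigma))$.

Rank-by-rank learning from small initialization is studied in [11, 12], and our first phase follows that idea. Moroshko et al. [13] show that *large* initialization exponentially delays the max-margin limit in diagonal networks. The large-scale half of Theorem 3(i) is in that spirit.

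### 1.2 Organization

Sec. 2 gives the setup, Sec. 3 describes the trap, and Sec. 4 treats all initialization scales. Proofs are in the supplementary material.

**Notation.** $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $s_j$ is the $j$-th largest singular value. We write $\underline A=A/\|A\|$. Positive constants $c,C$ may change between lines.

## 2 Problem setup

Collect the classifiers $w_c$ and embeddings $h_i$ in $X=[W,H]\in\mathbb R^{d\times(k+n)}$, with $d\ge k-1$. The logits, margins and loss are
$$Z=W^TH,\qquad m_{ic}=(w_{y_i}-w_c)^Th_i,\qquad L(X)=\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-m_{ic}}\Big).$$
Let $Y$ be the one-hot label matrix, let $p_{ic}$ be the softmax probabilities, and let $G=Y-\operatorname{softmax}(Z)$. Gradient flow is
$$\dot X=XM(X),\qquad M(X)=\begin{bmatrix}0&G\\G^T&0\end{bmatrix}.\tag{1}$$
An initialization is *isotropic of scale $\sigma$* if $X(0)^TX(0)=\sigma^2I$. This is the wide limit of i.i.d. $\mathcal N(0,\sigma^2/d)$ entries.

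### 2.1 UF-SVM and the SELI geometry

The UF-SVM minimizes $\frac12\|X\|^2$ subject to $m_{ic}\ge1$ for all $c\neq y_i$. Let $\hat Z=Y-\frac1k\mathbf 1\mathbf 1^T$ have compact SVD $V\Lambda U^T$. The SELI geometry is that of $X_{\rm SELI}=\Lambda^{1/2}[V^T,U^T]$. It solves the UF-SVM for STEP imbalance [2, Thm. 1], and Lemma A.1 checks this for other class sizes. Define
$$\operatorname{dist}(X,X')=\|\underline{X^TX}-\underline{X'^TX'}\|,\qquad T_\delta=\sup\{t:\operatorname{dist}(X(t),X_{\rm SELI})>\delta\}.$$
Our lower bounds use the fixed accuracy $\delta_0=\sqrt{n_{\min}/n}$, where $n_{\min}$ is the smallest class size.

### 2.2 Class-imbalance model

**Definition 1 (Head–tail imbalance).** There are $b=k-2\ge2$ *head* classes of size $n_0$, and two *tail* classes, labelled $+$ and $-$, with $n_0\ge n_+>n_-$. The imbalance is *strict* if $n_0>n_+$.

The case $n_0=n_+$ is the $(R,1/k)$-STEP imbalance of [2], with $R=n_0/n_-$.

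## 3 What gradient flow finds: bipyramid geometry

Let $f_1,\dots,f_b$ be unit vectors with pairwise inner products $-1/(b-1)$, and let $e$ be a unit vector orthogonal to them. Let $(g_+,g_-)$ minimize over $(0,\infty)^2$ the strictly convex function
$$F(g_+,g_-)=g_+^2+g_-^2-\frac{(g_+-g_-)^2}{k}+\frac{n_+}{g_+^2}+\frac{n_-}{g_-^2},$$
and put $x_0=(g_--g_+)/k$.

**Definition 2 (Bipyramid geometry).** The matrix $X_{\rm BP}$ has columns
$$\begin{aligned}w_j&=n_0^{1/4}f_j+x_0e,&h_i&=n_0^{-1/4}f_j&&(y_i=j\le b),\\ w_\pm&=(x_0\pm g_\pm)e,&h_i&=\pm e/g_\pm&&(y_i=\pm).\end{aligned}$$

**Theorem 1 (The bipyramid trap).** Assume strict head–tail imbalance and $X(0)=\sigma A$, with $A$ fixed. Suppose that $A^TA=I$, or that $k=4$ and $A$ lies outside a set of measure zero. There are $c,C>0$ such that the following hold as $\sigma\to0$.

(i) The training error is zero for all $t\ge C\log(1/\sigma)$.

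(ii) $\operatorname{dist}(X(t),X_{\rm BP})\to0$ uniformly over $1/\sigma\le t\le\exp(\sigma^{-c})$. In particular, $T_{\delta_0}\ge\exp(\sigma^{-c})$.

(iii) If $A$ has full column rank, the convergence in (ii) fails on the longer interval $[1/\sigma,\exp(\sigma^{-C})]$.

Two features distinguish this geometry from SELI.

**Collapse without interpolation.** The embeddings collapse to their class means, and $X_{\rm BP}$ is a KKT point of the UF-SVM. Its logits, however, are not a multiple of $\hat Z$. Head–tail margins equal $1$, while head–head margins equal $b/(b-1)$.

**Antipodal minorities.** Under SELI, $W^TW=(\hat Z\hat Z^T)^{1/2}$. As $n_0\to\infty$ with $n_\pm$ fixed, the limit of $\hat Z\hat Z^T/n_0$ annihilates the difference of the two tail basis vectors, but neither vector alone. SELI thus predicts $\cos(w_+,w_-)\to+1$, which is minority collapse [4]. In the bipyramid this cosine is $-1$.

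### 3.1 Special case: STEP imbalance

**Theorem 2.** Assume $(R,1/k)$-STEP imbalance with any $k\ge4$ and $R>1$. There are $c,C>0$ and a nonempty open set of matrices $A$ with the following property. For $X(0)=\sigma A$ and all small $\sigma$, the training error is zero for $t\ge C\log(1/\sigma)$, yet $T_{\delta_0}\ge\exp(\sigma^{-c})$.

### 3.2 Proof sketch

The heads first form a simplex in $b-1$ dimensions, while the tails remain near the origin. The growing head classifiers then hold the tail embeddings near zero within that subspace, so the next mode grows along a new axis.

The key step is to identify this mode, because its linearized dynamics change with time. We find coordinates in which all coefficients of those dynamics are nonnegative. Perron–Frobenius theory then shows that the mode sends the two tails to opposite sides of the heads. A single new dimension therefore fits both tails, and the last dimension of SELI is never needed to reach zero error.

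## 4 The role of the initialization scale

Multiplying all class sizes by $N$ divides the effective initialization scale by $N^{1/4}$. Ordinary initializations therefore become small on large datasets. Raising the scale to compensate leaves within-class variation that is also very slow to disappear.

**Theorem 3 (No scale is fast).** Fix a strict head–tail imbalance and multiply all class sizes by $N$. There are $c,C>0$ such that the following hold for large $N$.

(i) For every $\sigma>0$, isotropic initialization of scale $\sigma$ gives $T_{\delta_0}\ge\exp(n^c)$.

(ii) Suppose $d\ge n^C$ and $X(0)$ has i.i.d. $\mathcal N(0,1/d)$ entries. With probability at least $1-1/n$, the matrices $\underline{W^TW}$ and $\underline Z$ stay within $o(1)$ of their bipyramid values for all $1\le t\le\exp(n^c)$.

In contrast, for balanced data and $\delta\in(0,1)$, isotropic initialization with $\sigma^2=\delta/\sqrt{2k}$ gives zero error for all $t>0$ and
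$$T_\delta\le2\sqrt{k/n}\,\log(3\sqrt n/\delta).$$

## 5 Outlook

These results do not refute (C1) as a statement about $t\to\infty$ from a fixed initialization. They rule out versions of it that are uniform in the initialization scale or polynomial in the sample size.

We treat gradient flow only, and we have not optimized the exponents. Theorem 2 needs a single minority class and gives only positive probability. It remains open which class sizes lead to a trap, and how many dimensions can be lost under long-tailed distributions.

---

## Roadmap to the supplementary material

Sec. A treats the two geometries, and Sec. B collects general estimates. Sec. C proves the trapping proposition, from which Sec. D derives the theorems.

## A Properties of the two geometries

**Lemma A.1.** For any class sizes, $X_{\rm SELI}$ solves the UF-SVM, and every solution has all margins equal to $1$. Every matrix of rank at most $k-2$ lies at distance at least $\delta_0\sqrt{k/(k-1)}$ from $\underline{X_{\rm SELI}^TX_{\rm SELI}}$.

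*Proof.* We use the dual certificate $VU^T$ of [2]. With $D=\operatorname{diag}(1/n_c)$,
$$Q:=(\hat Z\hat Z^T)^\dagger=D-\frac{D\mathbf 1\mathbf 1^TD}{\mathbf 1^TD\mathbf 1}.$$
For $\tau>\|Q\|_2$, the matrix $I-Q/\tau$ is entrywise positive. The classical binomial series gives $Q^{1/2}=\sqrt\tau\,(I-\sum_{j\ge1}c_j(I-Q/\tau)^j)$ with all $c_j>0$. Hence $Q^{1/2}$ has negative off-diagonal entries. Its columns sum to zero.

Since $VU^T=Q^{1/2}Y$, we get $\langle VU^T,Z\rangle=\sum\beta_{ic}m_{ic}$ with all $\beta_{ic}>0$. For feasible $X$, writing $\|\cdot\|_*$ for the nuclear norm,
$$\tfrac12\|X\|^2\ge\|Z\|_*\ge\sum\beta_{ic}m_{ic}\ge\sum\beta_{ic}=\|\hat Z\|_*=\tfrac12\|X_{\rm SELI}\|^2.$$
This proves the first claim. The second follows from Eckart–Young: the SELI Gram matrix has nonzero eigenvalues $2s_j(\hat Z)$, where $s_{k-1}(\hat Z)^2\ge n_{\min}$ and $\|\hat Z\|^2=n(1-1/k)$. ∎

Let $\mathcal S\subset\mathbb R^k\times\mathbb R^n$ be the five-dimensional space of vectors $\xi=(x;u)$ of the following form. The part $x=(x_0,\dots,x_0,x_+,x_-)$ sums to zero. The part $u$ equals $u_0$ on all head examples and $u_\pm$ on class $\pm$.

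Let $X_f(r,v)$ have head columns $w_j=rf_j$, $h_i=vf_{y_i}$, and zero tail columns. Put
$$\mathcal V=\{X_f(r,v)+e\xi^T:\ r,v\in\mathbb R,\ \xi\in\mathcal S\},\qquad\alpha=rv.$$

**Lemma A.2.** Every KKT point of the UF-SVM that lies in $\mathcal V$ has the Gram matrix of $X_{\rm BP}$. So does every minimum-norm feasible point of $\mathcal V$. The KKT multipliers at $X_{\rm BP}$ are unique.

*Proof.* After possibly flipping $e$, feasibility forces $x_+>x_0>x_-$ and $u_+>0>u_-$. Put $g_\pm=|x_\pm-x_0|$. A head example has margin $\alpha b/(b-1)$ against other heads and $\alpha\mp g_\pm u_0$ against the tails. A tail example has margin $g_\pm|u_\pm|$ against heads and a larger margin against the other tail.

At a KKT point, $h_i=\sum_c\beta_{ic}(w_{y_i}-w_c)$. For a head example this gives $u_0=-\beta_{i+}g_++\beta_{i-}g_-$. If $u_0>0$, the constraint against class $-$ is slack, so $u_0\le0$, a contradiction. The case $u_0<0$ is symmetric.

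Every example has an active constraint, because $h_i\ne0$. Therefore $u_0=0$, $rv=1$ and $|u_\pm|=1/g_\pm$. These equations also hold at a minimum-norm feasible point of $\mathcal V$, since setting $u_0=0$ preserves feasibility.

On the family they define, the active margins are constant and
$$\|X\|^2=b(r^2+n_0/r^2)+F(g_+,g_-).$$
In both cases this expression is stationary, which determines $r^2$ and $g_\pm$. Finally, for each $i$, the vectors $w_{y_i}-w_c$ with $c$ active are linearly independent. This gives uniqueness of the multipliers. ∎

## B General estimates

This section holds for arbitrary labels, and classes may be empty. Note that $\|M\|_2\le\sqrt{2n}$. By (1), each singular value of $X$ changes by a factor of at most $\exp\int\|M\|_2$.

**Lemma B.1 (Stability).** For any $X,X'$, with $M=M(X)$ and $M'=M(X')$,
$$\langle X-X',XM-X'M'\rangle\le\tfrac12(\|M\|_2+\|M'\|_2)\|X-X'\|^2.\tag{2}$$
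Let $K=8\sqrt k$. Suppose $X,X'$ solve (1) on $[0,T]$, with $\|X'\|\le\Gamma$ and $\exp\int_0^T\|M'\|_2\le\Gamma$. If $\|X(0)-X'(0)\|<\Gamma^{-K-1}/3$, then on $[0,T]$,
$$\|M\|_2\le K\|M'\|_2,\qquad\|X-X'\|\le\Gamma^K\|X(0)-X'(0)\|.$$

*Proof.* With $\Delta=X-X'$, the left side of (2) equals $\frac12\langle\Delta,\Delta(M+M')\rangle+\langle G-G',Z-Z'\rangle$. The last term is nonpositive by convexity of cross-entropy.

While $\|\Delta\|\le1/(3\Gamma)$, corresponding logits differ by at most $1$. Then $|G|\le e^2|G'|$ entrywise, so $\|M\|_2\le K\|M'\|_2$. Grönwall's inequality applied to (2) gives the stated bound, which keeps $\|\Delta\|$ below $1/(3\Gamma)$. ∎

The next lemma specializes the argument of Lyu and Li [5]. Put $\psi=-\log(e^L-1)$ and $\gamma=\psi/\|X\|^2$. Let $\vartheta$ be the angle between $X$ and $\dot X$, and let $B=M\|X\|^2/\langle X,\dot X\rangle$. When $\psi\ge1$, we have $\psi\le\min m_{ic}\le\psi+C$ and $\gamma\le1$.

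**Lemma B.2 (Terminal phase).** Suppose $\psi(0)\ge1$ and $\gamma(0)\ge\gamma_0>0$. Then, with constants depending on $\gamma_0$:

(i) $\frac{d}{dt}\log\gamma\ge\tan^2\vartheta\,\frac d{dt}\log\|X\|^2\ge0$.

(ii) $\|B\|_2\le1/\gamma_0$, and hence $\exp\int_0^t\|M\|_2\le(\|X(t)\|/\|X(0)\|)^{1/\gamma_0}$.

(iii) $\log t-C\le\psi(t)\le\psi(0)+C\log(2+t)$.

Moreover, take any sequence of points with $\gamma\ge\gamma_0$, $\psi\to\infty$, $\vartheta\to0$ and $(\underline X,B)$ convergent. The limit is $(\underline{X_*},B_*)$ for a KKT point $X_*$, whose multipliers satisfy $\langle X',X'B_*\rangle=2\sum\beta_{ic}m_{ic}(X')$ for all $X'$.

*Proof.* Let $S=\sum_i(1-p_{iy_i})$, so that $1-e^{-L}\le S\le L$. We have
$$\|M\|_2\le2S,\qquad\langle X,\dot X\rangle=2\sum p_{ic}m_{ic}\ge2\psi S,\qquad\dot\psi=\frac{\|\dot X\|^2}{1-e^{-L}}.$$
Thus $\dot\psi/\psi\ge2\|\dot X\|^2/\langle X,\dot X\rangle$, which gives (i). Also $\|M\|_2\le\langle X,\dot X\rangle/\psi$, which gives (ii).

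Next, $2\psi S/\|X\|\le\|\dot X\|\le2S\|X\|$, with $S\asymp e^{-\psi}$ and $\|X\|^2\asymp\psi$. Hence $\dot\psi\asymp\psi e^{-\psi}$, which gives (iii).

Finally, $\|\underline XB-\underline X\|=\tan\vartheta$, so stationarity holds in the limit. The coefficients of $B$ are bounded and proportional to the $p_{ic}$. Those belonging to non-minimal margins of the limit are $O(e^{-c\|X\|^2})$, which gives complementary slackness. ∎

## C The trapping proposition

Assume head–tail imbalance, not necessarily strict.

### C.1 Symmetric dynamics

Let $M_0=M(0)$ and $\lambda_1=\sqrt{n_0}=\|M_0\|_2$. Let $P$ project onto the space of vectors
$$(z,0,0;\ z\otimes\mathbf 1_{n_0}/\sqrt{n_0},0,0),\qquad z\in\mathbb R^b,\ z\perp\mathbf 1.$$
Then $M_0P=\lambda_1P$. Any $O$ with $O^TO=P$ equals $X_f(\lambda_1v,v)$ for a simplex $f$ and a constant $v>0$. Let $\Pi$ project onto the range of $O$, and put
$$\mathcal U=\{X_f(r,v)+E:\ \Pi E=0,\ \text{the rows of $E$ lie in }\mathcal S\}.$$

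On $\mathcal U$, the matrix $G$ is constant within classes and invariant under permutations of the heads. Hence $M$ preserves $\mathcal S$. On the head contrasts, spanned by the vectors $(z,0,0;0)$ and $(0;z\otimes\mathbf 1,0,0)$, it acts as $\mu M_0$. Here $\mu=1-p_{iy_i}+p_{ij}$, for a head example $i$ and another head $j$. It vanishes on the orthogonal complement of these spaces. Thus $\mathcal U$ and $\mathcal V$ are invariant under the flow, and on them
$$\dot r=n_0\mu v,\qquad\dot v=\mu r.\tag{3}$$

Let $\bar X(t)$, $t\in\mathbb R$, be the solution along the ray of $O$ with $\bar X(t)=e^{\lambda_1t}(1+O(e^{2\lambda_1t}))\,O$ for $t\le0$. Put $\bar M=M(\bar X)$. Along it, $\dot\alpha=2\lambda_1\mu\alpha$ and $\mu\asymp e^{-\alpha}$. So as $t\to\infty$,
$$\alpha\sim\log t,\qquad\mu=t^{-1+o(1)},\qquad\int_0^t\mu=O(\log\log t).\tag{4}$$
Moreover $\|\bar M-M_\infty\|\le C\mu$, where $M_\infty$ is obtained from $M_0$ by zeroing the head-example columns of $G$. The matrix $M_\infty$ vanishes on $\mathcal S^\perp$.

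On $\mathcal S$, use the coordinates
$$z_{1,2}=x_+\pm x_-,\qquad z_{3,4}=n_+u_+\pm n_-u_-,\qquad z_5=-bn_0u_0.$$
Put $\bar n=(n_++n_-)/2$ and $\tilde n=(n_+-n_-)/2>0$. Let $q(t)$ be the probability that a head example assigns to either tail class along $\bar X$. The equation $\dot\xi=\bar M\xi$ reads
$$\begin{aligned}\dot z_1&=\tfrac bkz_3+2qz_5,&\dot z_2&=z_4,&\dot z_5&=kn_0qz_1,\\ \dot z_3&=\bar nz_1+\tilde nz_2,&\dot z_4&=\tilde nz_1+\bar nz_2.\end{aligned}\tag{5}$$
All coefficients are nonnegative. Perron–Frobenius theory gives two facts.

* **At $q=1/k$.** The top eigenvalue $\lambda_2$ of $M_0$ on $\ker P$ is simple. Its unit eigenvector $\phi_2\in\mathcal S$ has positive $z$-coordinates. Since $\|\hat Z^Tx\|^2=\sum n_cx_c^2$ for $x\perp\mathbf 1$, we have $\lambda_2<\lambda_1$ in the strict case and $\lambda_2=\lambda_1$ in the STEP case.
* **At $q=0$.** The top eigenvalue $\lambda_\infty$ of $M_\infty$ is simple. Its unit eigenvector $\phi_\infty$ has nonnegative $z$-coordinates. Let $\lambda'<\lambda_\infty$ be the next eigenvalue.

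The eigenvector equation for $M_\infty$ gives $u_\pm=x_\pm/\lambda_\infty$ and
$$(x_+,x_0,x_-)\propto\Big(\frac1{n_+-\theta},\ -\frac1\theta,\ \frac1{n_--\theta}\Big),\qquad\theta=\lambda_\infty^2.$$
The condition $x\perp\mathbf 1$ has one root $\theta$ in $(0,n_-)$ and one in $(n_-,n_+)$, and $\lambda_\infty^2$ is the larger. Hence $\phi_\infty$ lies in the open cone
$$\mathcal C=\{\xi\in\mathcal S:\ x_+>x_0>x_-,\ u_+>0>u_-\}.$$

### C.2 Statement

Fix $\kappa\in(0,1)$. Call a matrix $X$ *$\epsilon$-admissible* if, with $\nu=\|X(I-P)\|$ and $\eta=\nu\epsilon^{-\lambda_2/\lambda_1}$:

* the top $b-1$ singular values of $XP$ are within $\epsilon^{1+\kappa}$ of $\epsilon$;
* $\nu\le\epsilon/\kappa$ and $\epsilon^{1/\kappa}\le\eta\le\epsilon^\kappa$;
* $X\phi_2$ is at distance at least $\kappa\nu$ from the range of $XP$.

**Proposition C.1.** Put $\ell=\log(1/\epsilon)$. There are $c,C>0$, depending only on $\kappa$ and the class sizes, such that the following hold with $T=\exp(\epsilon^{-c})$. They hold uniformly over $\epsilon$-admissible initializations as $\epsilon\to0$.

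(i) At some time at most $C\ell$, we have $\psi\ge1$ and $\gamma\ge c$.

(ii) $\operatorname{dist}(X(t),X_{\rm BP})=o(1)$ on $[\epsilon^{-1/2},T]$.

(iii) $\int_0^T\|M\|_2\le C\ell$.

The proof occupies Secs. C.3–C.6. The flow preserves the column space of $X$, so we may assume $d\le k+n$. Shift time so that the flow starts at $t_0=-\ell/\lambda_1$. Let $O$ be the polar factor of $X(t_0)P$, and write
$$X=\bar X+D+E,\qquad D=\Pi X-\bar X,\qquad E=(I-\Pi)X.$$
Then $\dot E=EM$ and $E(t_0)P=0$. Let $\Phi(s,t)$ be the propagator of the linear equation $\dot E=E\bar M$.

### C.3 Phase I: the heads grow ($t_0\le t\le0$)

The map $X\mapsto X(M(X)-M_0)$ is $C\varrho^2$-Lipschitz on the ball of radius $\varrho$. Put $\varphi(t)=e^{-\lambda_1t}\|X-\bar X\|$. While $\varphi\le1/\kappa+1$, Duhamel's formula gives
$$\varphi(t)\le C\epsilon^\kappa+\eta e^{(\lambda_2-\lambda_1)t}+C\int_{t_0}^te^{2\lambda_1s}\varphi(s)\,ds.$$
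By Grönwall's inequality, $\varphi(t)\le\eta e^{(\lambda_2-\lambda_1)t}+C\epsilon^\kappa\le1/\kappa+o(1)$. So the estimate holds up to time $0$, and
$$\|X-\bar X\|\le C\epsilon^\kappa e^{\lambda_2t},\qquad\|M-\bar M\|\le C\epsilon^\kappa e^{(\lambda_1+\lambda_2)t}.\tag{6}$$

We have $\|\bar M-M_0\|\le Ce^{2\lambda_1t}$. Hence $\|\Phi(s,t)\|_2\le Ce^{\lambda_1(t-s)}$, and on the invariant space $\ker P$ the bound is $Ce^{\lambda_2(t-s)}$. Consider
$$E(t)=E(t_0)\Phi(t_0,t)+\int_{t_0}^tE(s)(M-\bar M)(s)\Phi(s,t)\,ds.$$
The first term is $O(\eta)$. By (6), the second is $O(\epsilon^\kappa\sup\|E\|)$. Therefore $E(0)=E(t_0)\Phi(t_0,0)+O(\epsilon^\kappa\eta)$.

On $[t_0,t_0/2]$ we have $\int\|\bar M-M_0\|=O(\epsilon)$. The spectral gap below $\lambda_2$ gives
$$E(t_0)\Phi(t_0,t_0/2)=\eta e^{\lambda_2t_0/2}\big(a\phi_2^T+O(\epsilon^c)\big),$$
where $a=E(t_0)\phi_2/\nu$ has norm in $[\kappa,1]$, and all rows lie in $\ker P$. Let $\zeta$ solve (5) with $\zeta(t_0/2)=e^{\lambda_2t_0/2}\phi_2$. Then
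$$E(0)=\eta\big(a\,\zeta(0)^T+O(\epsilon^c)\big).\tag{7}$$

For $t_0/2\le t\le0$, we have $\zeta(t)=e^{\lambda_2t}(\phi_2+O(e^{2\lambda_1t}))$. So at a fixed, sufficiently negative time, all $z$-coordinates of $\zeta$ exceed a positive constant. By (5) they are nondecreasing. Comparison with the system at $q=0$ now gives, in $z$-coordinates,
$$\zeta(t)\ge c\,e^{\lambda_\infty t}\phi_\infty\qquad(t\ge0).\tag{8}$$

### C.4 Phase II: one new axis emerges ($0\le t\le t_1$)

Put $\chi(t)=\eta e^{\lambda_\infty t}$ and define $t_1$ by $\chi(t_1)=\ell^{-10}$. Then $t_1\asymp\ell$.

**A Hessian bound.** Let $\mathcal T$ consist of those $\Delta$ for which the rows of $(I-\Pi)\Delta$ are orthogonal to $\mathcal S$. It contains $D$ and $\mathcal U^\perp$. We claim that for $\Delta\in\mathcal T$ and $t\ge0$,
$$\nabla^2L(\bar X(t))[\Delta,\Delta]\ge-\omega(t)\|\Delta\|^2,\qquad\omega=C(\mu+r^{-2}).\tag{9}$$
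By (4), $\omega$ is bounded and tends to zero.

Write $\Delta_W$ for the classifier block of $\Delta$ and $\Delta_i$ for its column for example $i$. With $G_i$ the $i$-th column of $G$, that example contributes
$$\operatorname{Var}_{p_i}(\Delta_W^Th_i+W^T\Delta_i)-2G_i^T\Delta_W^T\Delta_i.$$
A head example contributes at least $-C\mu\|\Delta\|^2$. For tail examples, split the bilinear term using $\Pi$ and $I-\Pi$. The $(I-\Pi)$ parts sum to zero, because $M_\infty$ vanishes on $\mathcal S^\perp$. Since $h_i=0$ and $p_i$ is uniform, what remains for each tail example is at least
$$\frac{r^2}k\|\Pi\Delta_i\|^2-2\|\Delta\|\,\|\Pi\Delta_i\|\ge-\frac k{r^2}\|\Delta\|^2.$$
This proves (9).

**Bootstrap.** Work on the part of $[0,t_1]$ before $\|X-\bar X\|$ first reaches $\ell^{-5}$. There, (4) gives
$$\|X\|\le\ell^{o(1)},\qquad\int\|M-\bar M\|\le\ell^{-3},\qquad\int\|\bar M-M_\infty\|=o(\log\ell).$$
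The propagators of $M$ and $\bar M$ therefore have norm at most $\ell^{o(1)}e^{\lambda_\infty(t-s)}$. By (7) and Duhamel's formula,
$$\|E(t)\|\le\ell^{o(1)}\chi(t),\qquad E(t)=\eta\,a\,\zeta(t)^T+O(\ell^{-2}\chi(t)).\tag{10}$$

Third derivatives of $L$ are $O((1+\|X\|)^3)$. So (9) holds within distance $\ell^{-5}$ of $\bar X$, with $\omega+\ell^{-4}$ in place of $\omega$. The logits of $X$ and $\Pi X$ differ by $O(\|E\|^2)$. Hence
$$\tfrac d{dt}\|D\|\le(\omega+\ell^{-4})\|D\|+C\|X\|\,\|E\|^2.$$
We have $\int_0^{t_1}\omega=o(\ell)$ and $\int_s^t\omega\le C+\lambda_\infty(t-s)$. With (6) and (10), this yields $\|D\|\le\epsilon^{\kappa-o(1)}+\ell^{o(1)}\chi^2$. Thus $\|X-\bar X\|\le\ell^{-9}$, and the estimates hold on all of $[0,t_1]$.

**Distance to $\mathcal U$.** Let $\Delta$ be the component of $X$ orthogonal to $\mathcal U$. Invariance gives $\nabla L(X-\Delta)\in\mathcal U$, so
$$\tfrac12\tfrac d{dt}\|\Delta\|^2=-\langle\Delta,\nabla L(X)-\nabla L(X-\Delta)\rangle\le(\omega+\ell^{-4})\|\Delta\|^2.$$
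By (6), $\|\Delta(t_1)\|\le\epsilon^{\kappa-o(1)}$.

**The new axis.** By Duhamel's formula and (4), the part of $\zeta(t_1)$ orthogonal to $\phi_\infty$ has norm at most
$$Ce^{\lambda't_1}+\ell^{o(1)}\int_0^{t_1}e^{\lambda'(t_1-s)}\mu(s)e^{\lambda_\infty s}\,ds=o(e^{\lambda_\infty t_1}).$$
With (8) and (10), this gives $E(t_1)=\eta\|\zeta(t_1)\|(a\phi_\infty^T+o(1))$ and $s_1(E(t_1))\ge c\ell^{-10}$.

The product $s_1(E)s_2(E)$ grows at a rate at most the sum of the two top eigenvalues of $M$. Hence at time $t_1$ it is at most $\ell^{o(1)}\eta^2e^{(\lambda_\infty+\lambda')t_1}$, and so $s_2(E(t_1))\le\epsilon^c$.

Define $\mathcal V$ using the top left singular vector $e$ of $E(t_1)$, with the appropriate sign. Let $\tilde X=X_f(r,v)+e\xi^T$ solve (1) from the projection of $X(t_1)$ onto $\mathcal V$. We have shown that, at time $t_1$ and for some $c_1>0$,
$$\|X-\tilde X\|\le\epsilon^{c_1},\qquad\alpha\sim\log\ell,\qquad r\asymp v,\qquad\underline\xi=\phi_\infty+o(1),\qquad\ell^{-11}\le\|\xi\|\le\ell^{-9}.\tag{11}$$

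### C.5 Phase III: the axis fits both tails

Split $M(\tilde X)=M_{\rm head}+M_{\rm tail}(\xi)$ according to the examples, so that $\dot\xi=(M_{\rm head}+M_{\rm tail})\xi$. By (3), $\alpha$ is nondecreasing. Head margins are at least $\alpha-2\|\xi\||u_0|$. So as long as $\|\xi\|=O(\sqrt{\log\ell})$ and $u_0=O(1)$,
$$\mu+\|M_{\rm head}\|\le\ell^{-1+o(1)}.\tag{12}$$

Fix a narrow closed cone around $\phi_\infty$ whose nonzero points lie in $\mathcal C$. We have $M_{\rm tail}=M_\infty+O(\|\xi\|^2)$. By the spectral gap, there is a constant $\delta_1$ such that, while $\|\xi\|\le\delta_1$, the vector $\xi$ stays in this cone and grows at rate at least $\lambda_\infty/2$. It reaches norm $\delta_1$ at a time $t_2=t_1+O(\log\ell)$.

Let $\xi^*$ solve $\dot\xi^*=M_{\rm tail}(\xi^*)\xi^*$ from $\xi(t_2)$. This is the flow (1) with $d=1$ on the tail examples alone, together with a constant coordinate $u_0$. Writing $p_{\pm,c}$ for the probabilities assigned by a tail example,
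$$\dot u_\pm=x_\pm-\sum_cp_{\pm,c}\,x_c,\qquad\dot x_c=\sum_{s\in\{+,-\}}n_su_s\big(\mathbf 1[c=s]-p_{s,c}\big).$$

This flow preserves $\mathcal C$. Inside $\mathcal C$, both $|u_+|$ and $|u_-|$ increase. If $x_\pm=x_0$, then $\dot x_\pm-\dot x_0=n_\pm u_\pm$, which points into $\mathcal C$.

In $\mathcal C$ we also have $|\dot x_\pm|\ge n_\pm|u_\pm|(1-p_{\pm,\pm})$ and $p_{\pm,\pm}\ge1/k$. The tail loss therefore obeys $\dot L_{\rm tail}\le-cL_{\rm tail}^2$. After a bounded time, Lemma B.2 applies to this flow with a constant $\gamma_0$. Up to $t_3=t_2+\ell^{1/4}$, it gives
$$\|\xi^*\|^2\le C\log\ell,\qquad\exp\int_{t_2}^{t_3}\|M_{\rm tail}(\xi^*)\|_2\le\ell^{o(1)},\qquad L_{\rm tail}(\xi^*(t_3))\le C\ell^{-1/4}.$$

While $\|\xi-\xi^*\|\le\ell^{-1/2}$, estimate (12) holds. Applying (2) to the tail loss gives
$$\tfrac d{dt}\|\xi-\xi^*\|\le\big(\|M_{\rm tail}(\xi^*)\|_2+\ell^{-1/2+o(1)}\big)\|\xi-\xi^*\|+\ell^{-1+o(1)}.$$
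Thus $\|\xi-\xi^*\|\le\ell^{-3/4+o(1)}$ throughout $[t_2,t_3]$. By (3) and (12), $r$ and $v$ change by factors $1+o(1)$. At time $t_3$ we conclude that $L(\tilde X)\le C\ell^{-1/4}$ and $\|\tilde X\|^2\le C\log\ell$. In particular,
$$\psi(\tilde X(t_3))\ge\tfrac15\log\ell,\qquad\gamma(\tilde X(t_3))\ge c.\tag{13}$$

### C.6 Phase IV: the plateau

Apply Lemma B.2 to $\tilde X$ from $t_3$, and let $T=\exp(\epsilon^{-c_2})$. Since $t_3-t_1=O(\ell^{1/4})$, both $\|\tilde X\|$ and $\exp\int_{t_1}^T\|M(\tilde X)\|_2$ are at most $\epsilon^{-Cc_2}$ on $[t_1,T]$. Here $C$ does not depend on $c_2$.

Choose $c_2$ small. By (11) and Lemma B.1, $\|X-\tilde X\|\le\epsilon^{c_1/2}$ and $\|M(X)\|_2\le K\|M(\tilde X)\|_2$ on $[t_1,T]$. With (13), this proves (i) and (iii).

On $[t_3,\frac12\epsilon^{-1/2}]$, the quantity $\|\tilde X\|^2$ grows from $O(\log\ell)$ to at least $c\ell$, while $\gamma$ stays in $[c,1]$. By Lemma B.2(i), $\vartheta=o(1)$ at some time $t_*$ in this interval. By Lemmas B.2 and A.2, every limit point of $\underline{\tilde X(t_*)}$ is a KKT direction with the bipyramid geometry.

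Hence $\gamma(t_*)\to\|X_{\rm BP}\|^{-2}$, the largest normalized margin in $\mathcal V$. Since $\gamma$ is nondecreasing, $\tilde X(t)$ is within $o(1)$ of maximizing the normalized margin over $\mathcal V$ for all $t\ge t_*$. Compactness and Lemma A.2 give $\operatorname{dist}(\tilde X(t),X_{\rm BP})=o(1)$ uniformly over $t\ge t_*$. This proves (ii). ∎

## D Proofs of the theorems

### D.1 Proof of Theorem 1

If $A^TA=I$, take $\epsilon=\sigma$. If $k=4$, then $P$ has rank one. In that case take $\epsilon=\sigma\|AP\|$, and exclude the null set on which $AP=0$ or $A\phi_2\in\operatorname{range}(AP)$.

In both cases $\nu\asymp\epsilon$ and $\lambda_2<\lambda_1$, so $\sigma A$ is $\epsilon$-admissible for a fixed small $\kappa$. Parts (i) and (ii) follow from Proposition C.1 and Lemma A.1, because $X_{\rm BP}$ has rank $k-2$.

For (iii), suppose the convergence holds on $[1/\sigma,\exp(\sigma^{-C'})]$. Use the time variable $s=\log\|X\|$, in which $dX/ds=XB$. On this interval $\gamma\to\|X_{\rm BP}\|^{-2}$ uniformly, so $\int\tan^2\vartheta\,ds\to0$. By Lemmas B.2 and A.2, $B$ is bounded and equals $B_*+o(1)$ outside a set of $s$ of measure $o(1)$. Here $B_*$ is the unique multiplier matrix of $X_{\rm BP}$.

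The top eigenvalue of $B_*$ exceeds $1$. Otherwise every feasible $X'$ would satisfy
$$\|X'\|^2\ge\langle X',X'B_*\rangle\ge2\sum\beta_{ic}=\|X_{\rm BP}\|^2,$$
which contradicts Lemma A.1, since $X_{\rm BP}$ has unequal margins.

The propagators over unit $s$-intervals converge uniformly to $e^{B_*}$. They therefore preserve a cone around its top eigenspace, and they expand the component in that eigenspace by at least $e^{1+c}$. So over an $s$-interval of length $J$, the propagator has norm at least $ce^{(1+c)J}$.

By Proposition C.1(iii), all $k+n$ singular values of $X(1/\sigma)$ lie in $[\sigma^C,\sigma^{-C}]$. The norm of $X$ grows by exactly $e^J$, so $c\sigma^Ce^{(1+c)J}\le C\sigma^{-C}e^J$. Thus $J=O(\log(1/\sigma))$. Lemma B.2(iii) then gives $\log t\le\sigma^{-C}$ throughout the interval, with $C$ independent of $C'$. This is a contradiction for large $C'$. ∎

### D.2 Proof of Theorem 2

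Here $P_1=P+\phi_2\phi_2^T$ projects onto the top eigenspace of $M_0$, which has dimension $k-2$. Fix $O$ with $O^TO=P$, a unit vector $e$ orthogonal to its range, and a small constant $\epsilon$. Take the open set
$$\{A:\ \|AP_1-O-\epsilon\,e\phi_2^T\|<\epsilon^2\}.$$

We have $M=M_0+O(\|X\|^2)$. So whenever $\varrho=e^{\lambda_1t}\|X(0)\|$ is below a constant, Grönwall's inequality and Duhamel's formula give
$$\exp\int_0^t\|M\|_2\le2e^{\lambda_1t},\qquad X(t)=X(0)e^{tM_0}+O(\varrho^3).$$
Apply this first with $e^{\lambda_1t}=\sigma^{-1/2}$, to get $X=\sigma^{1/2}(AP_1+O(\sigma^c))$. Restart there and apply it with $e^{\lambda_1t}=\epsilon\sigma^{-1/2}$. For small $\sigma$ we obtain
$$X=\epsilon\,O+\epsilon^2e\phi_2^T+O(\epsilon^3),\qquad s_{k-1}(X)=O(\sigma^c).$$

This matrix is $\epsilon$-admissible with $\kappa=1/2$, provided $\epsilon$ was fixed small enough. By Proposition C.1(i), the hypotheses of Lemma B.2 hold after a further bounded time, at a point of bounded norm. From then on the error is zero, $\|X\|\ge1$, and
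$$s_{k-1}(X(t))\le C\sigma^c\log^C(2+t).$$
The right side is $o(1)$ up to time $\exp(\sigma^{-c'})$, for small $c'$. Lemma A.1 completes the proof. ∎

### D.3 Proof of Theorem 3

**Reduction.** Let the original dataset have $m=n/N$ examples, and put $J=I_m\otimes\mathbf 1_N/\sqrt N$. Take an isotropic initialization of scale $\sigma$. Substitution in (1) verifies two facts:

* $H(I-JJ^T)$ is constant, and its columns stay orthogonal to those of $W$ and $HJ$.
* $X'=N^{-1/4}[W,HJ]$ solves (1) for the original dataset in the time $t'=\sqrt N\,t$. It starts from an isotropic initialization of scale $\epsilon=\sigma N^{-1/4}$.

Also $\int\|M\|_2\,dt=\int\|M'\|_2\,dt'$. In a suitable orthonormal basis,
$$X^TX=\sqrt N\,\big(X'^TX'\oplus\epsilon^2I_{n-m}\big).\tag{14}$$
The SELI Gram matrix is supported on the first block, where it is proportional to that of the original dataset.

**Part (i), for $\epsilon\le N^{-1/20}$.** At $t'=\exp(\epsilon^{-c})$, the first block of $\underline{X^TX}$ is within $o(1)$ of a matrix of rank $k-2$, by Proposition C.1. Lemma A.1 gives $T_{\delta_0}\ge N^{-1/2}\exp(N^{c/20})$.

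**Part (i), for $\epsilon>N^{-1/20}$.** Work with $X'=[W',H']$, its loss $L$ and its time $t'$. Write $X'=X'(0)\Psi$, where $\dot\Psi=\Psi M'$, and let $\Sigma=I_k\oplus(-I_m)$. Since $M'\Sigma+\Sigma M'=0$, we have $\Psi\Sigma\Psi^T=\Sigma$. It follows that $\Psi^T\Psi\succeq\Psi^T\Sigma\Psi=\Sigma$, and so $W'^TW'\succeq\epsilon^2I$.

Because $L\le L(0)=m\log k$, this gives $c\epsilon L\le\|\dot X'\|\le2L\|X'\|$. Hence $\chi=\log(L(0)/L)$ satisfies
$$c\epsilon\|\dot X'\|\le\dot\chi\le Ce^{-\chi}\|X'\|^2.$$
The first inequality yields $\|X'\|\le C\epsilon+C\chi/\epsilon$. The second then yields $\chi\le2\log(1+C(\epsilon^2+\epsilon^{-2})t')$.

At $t'=\exp(N^{1/10})$ we obtain $\|X'\|^2\le C\epsilon^2N^{2/5}=o(\epsilon^2\sqrt{n-m})$. The second block in (14) dominates, so the distance to SELI is at least $1-o(1)>\delta_0$. Thus $T_{\delta_0}\ge N^{-1/2}\exp(N^{1/10})$.

**Part (ii).** For isotropic initialization with $\sigma=1$, we have $\epsilon=N^{-1/4}$. Proposition C.1 gives the claim for this trajectory. It also bounds the norm and $\exp\int\|M\|_2$ by a fixed power of $n$, up to time $\exp(n^c)$.

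A Gaussian $X(0)$ is within $\|X(0)^TX(0)-I\|$ of its polar factor, which is isotropic of scale $1$. Moreover,
$$\mathbb E\|X(0)^TX(0)-I\|^2=\frac{(n+k)(n+k+1)}d.$$
For $d\ge n^C$ with $C$ large, Markov's inequality and Lemma B.1 keep the two trajectories within $1/n$ of each other, with probability at least $1-1/n$.

**Balanced data.** Put $\lambda=\sqrt{n/k}$. The eigenvalues of $M_0$ are $\pm\lambda$ and $0$, and its top eigenprojector is proportional to the SELI Gram matrix. At $Z=\alpha\hat Z$ we have $G=k\hat Z/(e^\alpha+k-1)$. Hence the solution is
$$X(t)=X(0)e^{sM_0},\qquad Z=\alpha\hat Z,\qquad\alpha=\frac{\sigma^2\sinh(2\lambda s)}{\lambda},\qquad\dot s=\frac k{e^\alpha+k-1}.$$
Its distance to SELI is at most $2\sqrt{n+k}\,e^{-2\lambda s}$, and this bound decreases in time. Until the bound reaches $\delta$, the choice of $\sigma$ keeps $\alpha\le1$, so $\dot s\ge1/e$. The stated bound on $T_\delta$ follows. ∎
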